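# A Bayesian Sanov Theorem for Pólya Urn Sampling: the Case of Unboundedly Many Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian Sanov Theorem (BST) for Pólya sampling is known for a fixed finite set of colors. We extend it to urns whose number of colors grows with the number $N$ of balls, even proportionally to $N$. We assume that the sampling fraction tends to $\beta\in(0,1)$, the replacement parameter is $c\ge-1$, and the true urns converge. The colors form $o(N)$ classes, the prior is exchangeable within classes, and prior and model are regular on the exponential scale. The posterior then almost surely obeys a large deviation principle, also under misspecification. Frequent colors contribute Pólya $L$-divergence terms to the rate, and rare colors contribute an entropic transport term. For flat priors on the full model, consistency follows. The bound $o(N)$ cannot be relaxed.

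**Keywords:** Pólya $L$-divergence, posterior large deviations, rare colors, entropic transport

**AMS:** 60F10, 62G20

## 1 Introduction

A posterior distribution is consistent if its mass gathers around the source of the data. A Bayesian Sanov Theorem says more. It gives the exponential rate at which mass leaves other sets, and the minimizers of the rate show where the mass goes when the model is wrong.

For *iid* data on a finite set this approach is due to [4] and [8]. Dirichlet posteriors are treated in [9] and [7], and a fixed dependent data process is considered in [19]. For the Pólya urn, with sample size proportional to urn size, Grendár, Judge and Niven [11], building on [12], obtained a BST whose rate is the Pólya $L$-divergence. It reappears as Theorem 2.4 of [10], and we know of no stronger result for this model. It requires a fixed finite number of colors, so the parameter is finite dimensional.

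We remove that restriction. With many colors, a positive fraction of the balls may belong to colors having only a few balls each. Sample frequencies then fail to estimate urn frequencies, and many colors are never drawn. We group the colors into $o(N)$ classes, each either a single color or a growing set on which the prior is exchangeable. For $c\ge-1$, under the convergence and regularity assumptions of Section 5, we prove a joint large deviation principle for the class proportions, the proportions of the largest colors, and the numbers of colors with $1,2,3,\dots$ balls. Finitely many one-color classes give back the rate of [11]. With rare colors, the Pólya $L$-divergence can be the wrong rate even for the proportions of two classes.

Several ideas are borrowed. Representing urn counts as conditioned independent variables is classical [13]. Ranked frequencies go back to Kingman [14], and the split into three scales follows the work of Andreis, König and Patterson [2] on random graphs. Entropic transport costs [15] are known to govern sums over permutations [20], [16]. For *iid* data, the likelihood with labels removed was introduced in [17], and consistency of its maximizer is studied in [3]. Its finite-sample approximation by dominant tables and by Bethe or Sinkhorn permanents is developed in [21], [5], [1]. Our contribution is the limiting rate on all three scales under Pólya sampling, with matching bounds for the posterior.

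Sections 2 and 3 describe the urn and the prior. Section 4 introduces the rate function, and Section 5 states and proves the BST. Consistency and sharpness occupy Section 6, and likelihood methods Section 7.

## 2 Pólya Urn Sampling with Many Colors

An $N$-urn holds $\alpha_i\ge0$ balls of color $i$, with $\sum_i\alpha_i=N$. At each of $n\le N$ draws a ball is chosen at random, and the number of balls of its color changes by $c$. Throughout, $c\ge-1$ is an integer. If $c\le-2$ and $|c|$ divides every $\alpha_i$, counting balls in packets of $|c|$ gives the case $c=-1$. Other urns with $c\le-2$ are not treated.

Fix $\beta\in(0,1)$. Put $\langle a\rangle_k\triangleq\prod_{j=0}^{k-1}(a+jc)$ and

$$z\triangleq\frac{\beta}{1+\beta c},\qquad b\triangleq\frac{\log(1+\beta c)}{c},\qquad K(a,k)\triangleq\frac{\langle a\rangle_k}{k!}z^ke^{-ba}.$$

Expressions at $c=0$ are read as limits. The law $K(a,\cdot)$ is binomial for $c=-1$, Poisson for $c=0$, and negative binomial for $c\ge1$. It has mean $\beta a$ and moment generating function $e^{a\Lambda(t)}$, where $\Lambda(t)\triangleq-c^{-1}\log(1-\beta c(e^t-1))$. Hence $K(a+a',\cdot)$ is the convolution of $K(a,\cdot)$ and $K(a',\cdot)$.

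A sample $x^n$ in which color $i$ has count $n_i$ has probability

$$\frac{\prod_i\langle\alpha_i\rangle_{n_i}}{\langle N\rangle_n}=\frac{\prod_in_i!}{n!}\cdot\frac{\prod_iK(\alpha_i,n_i)}{K(N,n)}.\tag{1}$$

So the counts are distributed as independent $Y_i\sim K(\alpha_i,\cdot)$ conditioned on $\sum_iY_i=n$.

For $u,v\ge0$ let $f(u,v)\triangleq\sup\{tv-u\Lambda(t):\Lambda(t)<\infty\}$. Carrying out the maximization gives

$$f(u,v)=bu-v\log z-\int_0^v\log(c+u/t)\,dt\tag{2}$$

if $u+cv\ge0$, and $f=\infty$ otherwise. As a supremum of linear forms, $f$ is lower semicontinuous (lsc), convex, homogeneous of degree one and subadditive. It is nonnegative and vanishes exactly when $v=\beta u$. Also $f(u,0)=bu$.

**Lemma 1.** *(i) A finite sum $\sum_lf(u_l,v_l)$ does not increase when both sequences are sorted in decreasing order.*

*(ii) There is $C=C(\beta,c)$ such that, for integers $a\ge1$ and $k\ge0$,*

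$$f(a,k)\le-\log K(a,k)\le f(a,k)+C\log(1+k).$$

*The first inequality also holds for $a=0$.*

*Proof.* (i) Let $u\ge u'$ and $v\ge v'$. If $f(u,v')+f(u',v)$ is finite, then by (2) it exceeds $f(u,v)+f(u',v')$ by $\int_{v'}^v\log\frac{u+ct}{u'+ct}\,dt\ge0$. Sort by successive exchanges.

(ii) The first inequality is Chernoff's bound, and it is an equality for $k=0$. For $k\ge1$ and $f(a,k)<\infty$, the difference $-\log K(a,k)-f(a,k)$ equals

$$\Big[\log k!-\int_0^k\log t\,dt\Big]+\Big[\int_0^k\log(a+ct)\,dt-\sum_{j=0}^{k-1}\log(a+jc)\Big].$$

The brackets are at most $1+\frac12\log k$ and $\log(1+k\max(c,0))$, respectively. □

By subadditivity and $K(k,k)\ge K(1,1)^k$, after enlarging $C$ we have, for $\theta\ge0$ and $k\ge1$,

$$-\log K(\lfloor\theta k\rfloor+1,k)\le kf(\theta,1)+b+C\log(1+k),\qquad-\log K(k,k)\le Ck.\tag{3}$$

## 3 Bayesian Embedding

The colors are divided into classes $s\in S$, where $S=\{1,\dots,m\}$ or $S=\mathbb N$. An $N$-urn uses the classes $s\le m_N$, with $m_N=m$ in the first case and $m_N\to\infty$ in the second. Class $s$ has $M_s=M_s(N)<\infty$ colors. It is either *simple*, meaning $M_s\equiv1$, or *large*, meaning $M_s\to\infty$ and $M_s/N\to\mu_s\in[0,\infty]$. For a simple class put $\mu_s=0$.

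The prior $\pi=\pi_N$ on $N$-urns is assumed invariant under permutations of colors within each class. For simple classes this is no restriction.

The *shape* of an urn is $\lambda=(\lambda_s)$, where $\lambda_s$ is the multiset of positive $\alpha_i$ in class $s$. The shape $\kappa$ of the sample is formed in the same way from the counts. Let $P(\kappa_s|\lambda_s)$ be the probability that the positive values among the independent $Y_i$ of class $s$ form $\kappa_s$, and put $P(\kappa|\lambda)\triangleq\prod_sP(\kappa_s|\lambda_s)$.

The average of $\prod_iK(\alpha_i,n_i)$ over urns of shape $\lambda$ is $P(\kappa|\lambda)$ divided by the number of distinct within-class rearrangements of the counts. That number does not involve $\lambda$, so (1) gives

$$\pi(\lambda\,|\,x^n)=\frac{\pi(\lambda)P(\kappa|\lambda)}{\sum_{\lambda'}\pi(\lambda')P(\kappa|\lambda')}.\tag{4}$$

Shapes of different sizes are placed in one space. A *state* is a family $\omega=(q_s,\xi_s,\varphi_s)_{s\in S}$ with $\xi_{s1}\ge\xi_{s2}\ge\dots\ge0$ and $\varphi_{sa}\ge0$ for $a\ge1$, such that

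$$q_s^\circ\triangleq q_s-\sum_j\xi_{sj}-\sum_aa\varphi_{sa}\ge0,\qquad q_\infty\triangleq1-\sum_sq_s\ge0.$$

For a simple class we require $\xi_{s1}=q_s$, and for finite $S$ we require $q_\infty=0$. By Fatou's lemma, the set $\Omega$ of states is compact and metrizable under coordinatewise convergence. Interiors and closures are taken in $\Omega$.

The state $\omega(\lambda)$ of an $N$-urn has $q_s$ equal to the fraction of balls in class $s$. In a large class, $\xi_s$ lists the fractions $\alpha_i/N$ with $\alpha_i>\sqrt N$, followed by zeros. For $a\le\sqrt N$, $N\varphi_{sa}$ is the number of colors with $a$ balls, and $\varphi_{sa}=0$ for larger $a$. The cutoff has no effect on limits of coordinates.

In a limit state, $\xi$ describes the colors with order $N$ balls, $\varphi$ those with boundedly many, and $q^\circ$ the mass on the scales in between.

The true urn need not belong to the support of the prior. We assume, as $N\to\infty$:

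* **(A1)** $n/N\to\beta\in(0,1)$.
* **(A2)** The state of the true urn tends to $\omega^*=(r_s,\xi^*_s,\varphi^*_s)$, with $\sum_sr_s=1$.
* **(A3)** $m_N=o(N)$.

For finite $S$, every sequence of true urns satisfies (A2) along a subsequence. Samples for different $N$ may have any joint law. Define $r_s^\circ$ like $q_s^\circ$, and put

$$\eta_{sj}\triangleq\beta\xi^*_{sj},\qquad\psi_{sk}\triangleq\sum_a\varphi^*_{sa}K(a,k)\quad(k\ge1).$$

Since $K(a,\cdot)$ has mean $\beta a$,

$$\beta r_s-\sum_j\eta_{sj}-\sum_kk\psi_{sk}=\beta r_s^\circ.\tag{5}$$

**Lemma 2.** *Under (A1) and (A2), the following holds with probability one for all $s$, $j$ and $k\ge1$. The total count in class $s$, its $j$-th largest count, and its number of colors with count $k$, each divided by $N$, tend to $\beta r_s$, $\eta_{sj}$ and $\psi_{sk}$, respectively.*

*Proof.* Consider first the independent $Y_i$. For $a\le N$, a $K(a,\cdot)$ variable deviates from $\beta a$ by $\varepsilon N$ with probability exponentially small in $N$, uniformly in $a$. This follows from Chernoff's bound and $\Lambda(t)=\beta t+O(t^2)$. Apply it to the class total and to each of the at most $N$ nonempty colors. Sorting is a contraction in the supremum norm, so this handles the first two statistics.

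The third is a sum of at most $N$ independent indicators. Its mean is $N\psi_{sk}+o(N)$, because at most $N/R$ colors have more than $R$ balls. Hoeffding's inequality applies.

Conditioning on $\sum_iY_i=n$ multiplies these probabilities by at most $1/K(N,n)$, which is $e^{o(N)}$ by Lemma 1. The Borel–Cantelli lemma finishes the proof. □

## 4 Extended Pólya $L$-divergence

Fix a class and omit its index. A *plan* for $\varphi$ is a nonnegative array $(\gamma_{ak})_{a\ge1,k\ge0}$ with $\sum_k\gamma_{ak}=\varphi_a$ for $a\ge1$ and $\sum_a\gamma_{ak}=\psi_k$ for $k\ge1$. The column $k=0$ represents undrawn colors. Put

$$H(\gamma)\triangleq\sum_{a,k}\gamma_{ak}\log\frac{\gamma_{ak}}{\varphi_aK(a,k)},\qquad T(\varphi,\psi)\triangleq\inf_\gamma H(\gamma),$$

with $\inf\emptyset=\infty$. Each term is at least $-\varphi_aK(a,k)$, so the series has a value independent of the order of summation. By the log-sum inequality, $H$ is nonnegative and convex in $\gamma$, with $\varphi$ read as the row sums.

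The *extended Pólya $L$-divergence* of $\omega$ with respect to $\omega^*$ is

$$J(\omega)\triangleq bq_\infty+\sum_sJ_s,\qquad J_s\triangleq\sum_jf(\xi_{sj},\eta_{sj})+f(q^\circ_s,\beta r^\circ_s)+T(\varphi_s,\psi_s),\tag{6}$$

except that $J_s\triangleq\infty$ if $\sum_a\varphi_{sa}>\mu_s$.

The Pólya $L$-divergence of [11] is

$$L^c_\beta(q\|r)=-\sum_sr_s\log(q_s+\beta cr_s)+\frac1{\beta c}\sum_sq_s\log\frac{q_s}{q_s+\beta cr_s},$$

taken to be infinite if some $q_s+\beta cr_s<0$. For finite $S$, integration in (2) gives

$$\sum_sf(q_s,\beta r_s)=\beta\{L^c_\beta(q\|r)-L^c_\beta(r\|r)\}.\tag{7}$$

When all classes are simple, the left side is $J$.

**Lemma 3.** *$J(\omega)=0$ if and only if $\omega=\omega^*$.*

*Proof.* The plans $\gamma_{ak}=\varphi_a^*K(a,k)$ show that $J(\omega^*)=0$. Conversely, let $J(\omega)=0$. In each class, $\xi=\xi^*$, $q^\circ=r^\circ$ and $T=0$. Pinsker's inequality gives $H(\gamma)\ge\frac12\big(\sum|\gamma_{ak}-\varphi_aK(a,k)|\big)^2$. Thus $T=0$ forces $\psi_k=\sum_a\varphi_aK(a,k)$ for $k\ge1$, and so

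$$\sum_a\varphi_a(1-e^{a\Lambda(t)})=\sum_k\psi_k(1-e^{tk})=\sum_a\varphi^*_a(1-e^{a\Lambda(t)}),\qquad t<0.$$

The outer expressions are power series in $e^{\Lambda(t)}$, which fills a subinterval of $(0,1)$. Hence $\varphi=\varphi^*$, and then $q=r$. □

## 5 Bayesian Sanov Theorem for Many Colors

For a function $I$ on $\Omega$ and a set $\mathscr A\subseteq\Omega$, write $I(\mathscr A)\triangleq\inf_{\mathscr A}I$.

**Bayesian Sanov Theorem for Many Colors.** *Let $c\ge-1$ and assume (A1)–(A3). Let $\Phi\subseteq\Omega$, let $V:\Omega\to\mathbb R$ be continuous, and put $I\triangleq J+V$. Suppose that:*

1. *the prior is invariant within classes and is carried by the shapes with $\omega(\lambda)\in\Phi$;*
2. *$\pi(\lambda)=\exp\{-NV(\omega(\lambda))+o(N)\}$, uniformly over these shapes;*
3. *$I(\operatorname{int}\Phi)=I(\operatorname{cl}\Phi)<\infty$.*

*Then $I$ is lsc and, with probability one, for all $\mathscr A\subseteq\Phi$ simultaneously,*

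$$\liminf_{N\to\infty}\frac1N\log\pi(\omega\in\mathscr A\,|\,x^n)\ge-\{I(\operatorname{int}\mathscr A)-I(\Phi)\},$$

$$\limsup_{N\to\infty}\frac1N\log\pi(\omega\in\mathscr A\,|\,x^n)\le-\{I(\operatorname{cl}\mathscr A)-I(\Phi)\}.$$

*Proof.* We work on the event of Lemma 2 and write $\ell_N(\lambda)\triangleq-N^{-1}\log P(\kappa|\lambda)$.

**Step 1.** *If $\omega(\lambda^N)\to\omega$ along a subsequence, then $\liminf\ell_N(\lambda^N)\ge J(\omega)$ along it.*

Fix a class and omit its index. We first show that $\liminf-N^{-1}\log P(\kappa_s|\lambda^N_s)\ge J_s$. Passing to a further subsequence, we may assume that this lower limit is a finite limit. Fatou's lemma gives $\sum_a\varphi_a\le\mu$.

Let $F_a$ be the number of colors with $a\ge1$ balls. A *table* $G$ records the number $G_{ak}$ of these with $Y_i=k$. Its probability is

$$W(G)=\prod_aF_a!\prod_k\frac{K(a,k)^{G_{ak}}}{G_{ak}!}\le\prod_{a,k}\Big(\frac{F_aK(a,k)}{G_{ak}}\Big)^{G_{ak}}.\tag{8}$$

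Tables compatible with $\kappa_s$ satisfy $\sum(a+k)G_{ak}\le2N$. For every $h>0$ their number is at most $e^{2hN}\prod_{t\ge1}(1-e^{-ht})^{-t}$, so it is $e^{o(N)}$. It therefore suffices to treat a compatible table $G=G^N$ of largest probability.

List its pairs $(a_l,k_l)$, with multiplicity, in decreasing order of $a_l+k_l$, and continue with pairs $(0,0)$. Along a further subsequence,

$$G_{ak}/N\to\gamma_{ak},\qquad(a_l,k_l)/N\to(\xi'_l,\eta'_l)$$

for all $a,k,l$. At most $2N/R$ pairs have $a+k>R$, so $\gamma$ is a plan for $\varphi$. Since $a_l+k_l\le2N/l$, the decreasing rearrangements of $\xi'$ and $\eta'$ are $\xi$ and $\eta$, zeros being ignored.

From $\log y\le y$ we get $G_{ak}\log(N/G_{ak})\le N(a+k)^{-3}+3G_{ak}\log(a+k)$. For $R\ge3$, the sum of the right side over $a+k>R$ is at most $N\varepsilon_R$, where $\varepsilon_R\triangleq(1+6\log R)/R$. By (8), $F_a\le N$ and Lemma 1(ii),

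$$-\log W(G)\ge\sum_{a+k\le R}G_{ak}\log\frac{G_{ak}}{F_aK(a,k)}+\sum_{a+k>R}G_{ak}f(a,k)-N\varepsilon_R.$$

Those of the first $R$ pairs that have a nonzero limit eventually occur in the second sum. Keep them separate, and merge the other pairs of that sum by subadditivity. As $f$ is lsc,

$$\liminf\frac{-\log W(G)}N\ge\sum_{a+k\le R}\gamma_{ak}\log\frac{\gamma_{ak}}{\varphi_aK(a,k)}+\sum_{l\le R}f(\xi'_l,\eta'_l)+f(u_R,v_R)-\varepsilon_R,$$

where

$$u_R=q-\sum_{l\le R}\xi_l'-\sum_{a+k\le R}a\gamma_{ak},\qquad v_R=\beta r-\sum_{l\le R}\eta_l'-\sum_{a+k\le R}k\gamma_{ak}.$$

Let $R\to\infty$. The first sum tends to $H(\gamma)\ge T(\varphi,\psi)$. Sort the second sum by Lemma 1(i). Its $j$-th sorted pair tends to $(\xi_j,\eta_j)$, so its lower limit is at least $\sum_jf(\xi_j,\eta_j)$. By (5), $(u_R,v_R)\to(q^\circ,\beta r^\circ)$. This proves the claim for one class.

If the classes $s>s_0$ contain $N'$ balls and have total count $n'$, then $\prod_{s>s_0}P(\kappa_s|\lambda_s^N)\le K(N',n')\le e^{-f(N',n')}$. Hence

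$$\liminf\ell_N(\lambda^N)\ge\sum_{s\le s_0}J_s+f\Big(1-\sum_{s\le s_0}q_s,\ \beta\sum_{s>s_0}r_s\Big).$$

Let $s_0$ exhaust $S$ and use $f(q_\infty,0)=bq_\infty$.

**Step 2.** *Let $J(\omega)<\infty$, let $U$ be a neighborhood of $\omega$, and let $\varepsilon>0$. For all large $N$, some $N$-urn has $\omega(\lambda)\in U$ and $\ell_N(\lambda)\le J(\omega)+3\varepsilon$.*

Choose plans with $H(\gamma_s)\le T(\varphi_s,\psi_s)+\varepsilon2^{-s}$. Let $E_s$ be the expression for $J_s$ in (6) with $H(\gamma_s)$ in place of $T$.

We first set some mass aside. The triple $(\beta r_s,\eta_s,\psi_s)$, with the diagonal plan $\gamma_{kk}=\psi_{sk}$, has $E_s\le C\beta r_s$ by (3) and (5). For a small $\delta>0$, replace each triple and plan by $1-\delta$ times itself plus $\delta$ times this one. Keep the notation $q_s,\xi_s,\varphi_s,\gamma_s,E_s$ for the result.

Each coordinate moves by at most $\delta$. The bound $\sum_a\varphi_{sa}\le\mu_s$ persists, because $\sum_k\psi_{sk}\le\sum_a\varphi^*_{sa}\le\mu_s$. Let $w$ be $1-\delta$ times the original $q_\infty$, and put $\tau\triangleq\delta(1-\beta)$. By convexity,

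$$w+\sum_sq_s=1-\tau,\qquad bw+\sum_sE_s\le J(\omega)+\varepsilon+C\delta.\tag{9}$$

Fix $s_0$ with $\sum_{s>s_0}(q_s+r_s)<\tau/3$, so large that $U$ contains a neighborhood of $\omega$ involving only classes $s\le s_0$. Fix also an integer $R$. In each class $s\le s_0$, rank the colors by decreasing count and assign balls by the following rules, where $k$ denotes the count of the color.

* **(a)** The color of rank $j\le\min(R,M_s)$ receives $\lfloor k\xi_j/\eta_j\rfloor+1$ balls if $\eta_j>0$, and $k+\lfloor N\xi_j\rfloor$ balls otherwise.
* **(b)** For $a+k\le R$, a number $G_{ak}=N\gamma_{ak}+o(N)$ of further colors with count $k$ receive $a$ balls each. Take $G_{ak}=0$ if $\gamma_{ak}=0$.
* **(c)** Each remaining color with $k>R$ receives $\lfloor\theta k\rfloor+1$ balls, where $\theta=q^\circ/(\beta r^\circ)$ if $r^\circ>0$, and $\theta=1$ otherwise.
* **(d)** Every other color receives $k$ balls.
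* **(e)** If $r^\circ=0$, then $\lfloor Nq^\circ\rfloor$ extra balls are spread as evenly as possible over $\min(M_s,\lfloor\sqrt N\rfloor)$ colors.

There are enough colors for (b). For $k\ge1$ this is Lemma 2. For $k=0$ we have $\sum_a\gamma_{a0}=\sum_a\varphi_a-\sum_k\psi_k\le\mu-\sum_k\psi_k$, and the last expression is the limit of the number of undrawn colors divided by $N$.

The variables $Y_i$ produce $\kappa_s$ if the colors in (a), (c) and (d) reproduce their counts, those in (b) produce the table $G$, and the extra balls contribute zero. By the convolution property, the last requirement contributes a factor $e^{-b}$ per ball. Call the number of balls divided by $N$ *mass*, and minus the log-probability divided by $N$ *cost*. Write $o_R$ for a term that vanishes when $N\to\infty$ and then $R\to\infty$.

Rule (a) uses mass $\sum_j\xi_j+o_R$. By (3) it costs at most $\sum_jf(\xi_j,\eta_j)+o_R$. When $\eta_j=0$, this uses $k=o(N)$ and $f(\xi_j,0)=b\xi_j$.

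Rule (b) uses mass $\sum_aa\varphi_a+o_R$. Put $\varphi_a^R\triangleq\sum_{k\le R-a}\gamma_{ak}$. By Stirling's formula, the cost tends to

$$\sum_{a+k\le R}\gamma_{ak}\log\frac{\gamma_{ak}}{\varphi_aK(a,k)}+\sum_a\varphi_a^R\log\frac{\varphi_a}{\varphi^R_a}.$$

The second sum lies between $0$ and $\sum_a(\varphi_a-\varphi_a^R)$, so the cost is $H(\gamma)+o_R$.

Rule (c) concerns at most $N/R$ colors. By Lemma 2 and (5), their total count is $N(\beta r^\circ+o_R)$. The error terms in (3) sum to at most $N(b+C\log(1+R))/R$. Thus (c) and (e) together use mass $q^\circ+o_R$ and cost at most $f(q^\circ,\beta r^\circ)+o_R$.

Rule (d) uses mass tending to $\sum_{k\le R}k\psi_k-\sum_{a+k\le R}k\gamma_{ak}=o_R$. By (3) its cost is $o_R$.

So the class has mass $q_s+o_R$ and cost at most $E_s+o_R$. Colors outside (a) have at most $N\theta\eta_{R+1}+o(N)$ balls each. Nonempty colors outside (b) number $No_R$. Rule (e) adds $o(N)$ balls to each of $o(N)$ colors. Hence each fixed coordinate $\xi_j$ or $\varphi_a$ is reproduced up to $o_R$.

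In the classes $s>s_0$ use rule (d) throughout. This takes mass at most $\tau/3+o(1)$ and costs at most $C\delta+o(1)$. Add $\lfloor Nw\rfloor$ extra balls to class $m_N$, at cost at most $bw$. Note that $w=0$ for finite $S$, and that $m_N>s_0$ eventually for infinite $S$.

By (9), for large $R$ and then large $N$, the total mass lies in $[1-2\tau,1]$. Put the missing balls into one color of class 1. This costs at most $2b\delta$ and moves each coordinate by at most $2\delta+o(1)$.

We now have an $N$-urn with

$$\ell_N\le J(\omega)+\varepsilon+2(C+b)\delta+o_R.$$

Each fixed coordinate of its classes $s\le s_0$ is within $3\delta+o_R$ of that of $\omega$. Taking $\delta$ small and then $R$ large completes the step.

**Step 3.** Let $\omega_j\to\omega$ with $J(\omega_j)<\infty$. Step 2 gives urns of sizes $N_j\uparrow\infty$, with states within $1/j$ of $\omega_j$ and $\ell_{N_j}\le J(\omega_j)+1/j$. Step 1 then gives $J(\omega)\le\liminf J(\omega_j)$. So $J$ and $I$ are lsc.

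For every $h>0$, the number of shapes of $N$-urns is at most $e^{hN}\prod_{a\ge1}(1-e^{-ha})^{-m_N}$. By (A3) it is $e^{o(N)}$. Put $Z_N(\mathscr A)\triangleq\sum_{\omega(\lambda)\in\mathscr A}\pi(\lambda)P(\kappa|\lambda)$. By condition 2,

$$\frac1N\log Z_N(\mathscr A)=-\min_{\omega(\lambda)\in\mathscr A}\{\ell_N(\lambda)+V(\omega(\lambda))\}+o(1).$$

By compactness of $\Omega$ and Step 1, the upper limit is at most $-I(\operatorname{cl}\mathscr A)$. By Step 2, the lower limit is at least $-I(\operatorname{int}\mathscr A)$. Condition 3 gives $N^{-1}\log Z_N(\Phi)\to-I(\Phi)$, so the posterior is defined for large $N$. By (4) it equals $Z_N(\mathscr A)/Z_N(\Phi)$. □

Condition 3 is automatic for $\Phi=\Omega$. We call a prior *flat* if condition 2 holds with $V=0$. By the count in Step 3, the uniform prior on shapes is flat.

Take finitely many simple classes and a flat prior. Then $J$ is continuous, with values in $[0,\infty]$, on the simplex if $c\ge0$ and on $\{q\ge\beta r\}$ if $c=-1$. For open $\mathscr A$ in this region the two bounds coincide. Dividing by $\beta$ and using (7) gives the limit stated in [11]:

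$$\frac1n\log\pi(q\in\mathscr A\,|\,x^n)\to-\{L_\beta^c(\mathscr A\|r)-L_\beta^c(\Phi\|r)\}.$$

Some flatness condition is needed there too, since a non-constant $V$ changes the rate.

## 6 Bayesian Nonparametric Consistency for Many Colors

Let $\mathscr M$ be the set of minimizers of $I$ on $\operatorname{cl}\Phi$. It is nonempty and compact, and it need not be finite.

**Corollary 1.** *Under the assumptions of the Theorem, with probability one, $\pi(\omega\notin U\,|\,x^n)\to0$ exponentially fast for every open $U\supseteq\mathscr M$. If the prior is flat and $\omega^*\in\operatorname{cl}\Phi$, then $\mathscr M=\{\omega^*\}$.*

*Proof.* The closure of $\Phi\setminus U$ is compact and disjoint from $\mathscr M$, so the infimum of $I$ over it exceeds $I(\Phi)$. The second statement follows from Lemma 3. □

A flat prior on $\Phi=\Omega$ is therefore consistent at every $\omega^*$ allowed by (A2). By Scheffé's lemma it recovers the class proportions in total variation. It also recovers each $\varphi^*_{sa}$, although a positive fraction of the colors counted there is never drawn.

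Assumption (A3) cannot be weakened to $m_N=O(N)$.

**Proposition 1.** *Assume (A1). Let there be $m_N=\lceil\rho N\rceil$ simple classes, with $\rho>0$. Let the prior be uniform, and let all balls of the true urn have color 1. Then, for some $\varepsilon>0$ and all large $N$,*

$$\pi(q_1\ge1-\varepsilon\,|\,x^n)\le2^{-\lfloor\varepsilon N\rfloor}.$$

*Proof.* The posterior probability $p_h$ of $\alpha_1=N-h$ is proportional to $\binom{h+m_N-2}{h}\langle N-h\rangle_n$. Thus

$$\frac{p_{h+1}}{p_h}=\frac{h+m_N-1}{h+1}\prod_{j=0}^{n-1}\Big(1-\frac1{N-h+jc}\Big).$$

For $h\le(1-\beta)N/4$ and large $N$, the product is bounded below by a positive constant depending only on $\beta$. So for small $\varepsilon$ the ratio is at least 2 whenever $h\le2\varepsilon N$. Now sum $p_h\le2^{-\lfloor\varepsilon N\rfloor}p_{h+\lfloor\varepsilon N\rfloor}$ over $h\le\varepsilon N$. □

In this example all other hypotheses of the Theorem hold, with $\Phi=\Omega$ and constant $V$, and the lower bound fails.

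Next we compare the two divergences. Let $S$ be finite and the prior flat on $\Phi=\Omega$. By the contraction principle [6, Thm. 4.2.1], the posterior of the class proportions has rate $\tilde J(q)$, the minimum of $J$ over states with proportions $q$.

**Proposition 2.** *In this setting $\tilde J(q)\ge\beta\{L^c_\beta(q\|r)-L^c_\beta(r\|r)\}$, with equality if $\varphi^*=0$. With rare colors the inequality can be strict.*

*Proof.* The variational inequality for relative entropy gives $H(\gamma)\ge t\sum_kk\psi_k-\Lambda(t)\sum_aa\varphi_a$ whenever $\Lambda(t)<\infty$. So $T\ge f(\sum a\varphi_a,\sum k\psi_k)$, and subadditivity gives $J_s\ge f(q_s,\beta r_s)$. Now use (7). If $\varphi^*=0$, equality is attained by scaling class $s$ of $\omega^*$ by $q_s/r_s$, or by taking $\xi_{s1}=q_s$ when $r_s=0$.

For strictness, take $c=-1$ and two large classes with $r=(\frac12,\frac12)$. Let every color present in the true urn have two balls. Let $\frac12<q_1<1-\frac\beta2$, so that (7) is finite.

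Form $K'$ and $f'$ with $\beta'=\beta r_1/q_1<\beta$ in place of $\beta$. Where they are defined, $\log(K'/K)$ and $f-f'$ equal the same linear form. Also $f'(q_1,\beta r_1)=0$. Hence $J_1=f(q_1,\beta r_1)+J_1'$, where $J'_1$ is computed from $K'$ and $f'$ with $\eta$, $\beta r^\circ$ and $\psi$ unchanged.

If $J_1'=0$, then $\psi_k=\sum_a\varphi_aK'(a,k)$ in class 1, as in Lemma 3. Since $\psi_k=0$ for $k\ge3$, we get $\varphi_a=0$ for $a\ge3$. Then $\psi_2/\psi_1\le\beta'/(2-2\beta')$, contradicting $\psi_2/\psi_1=\beta/(2-2\beta)$. The minimum defining $\tilde J(q)$ is attained, so the inequality is strict. □

## 7 MNPL and EL with Many Colors

The Maximum Non-parametric Likelihood (MNPL) method here maximizes $P(\kappa|\lambda)$ over shapes with state in $\Phi$. For one large class and $c=0$, this is the estimator of [17] restricted to such $N$-urns.

**Corollary 2.** *Under the assumptions of the Theorem, with probability one, every limit point of the states of a posteriori most probable shapes lies in $\mathscr M$. If $V=0$, the same holds for MNPL shapes.*

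*Proof.* These shapes minimize $\ell_N+V$ up to $o(1)$. By Step 2, the minima have upper limit at most $I(\Phi)$. By Step 1, every limit point $\omega$ has $I(\omega)\le I(\Phi)$. □

Empirical Likelihood (EL) uses moment constraints, which typically define sets with empty interior. For simple classes and $c\ge1$, such models are covered by a uniform approximation that needs neither (A3) nor conditions 2 and 3.

**Proposition 3.** *Let $c\ge1$, let all classes be simple, and assume (A1) and (A2). With probability one, $|\ell_N(\lambda)-J(\omega(\lambda))|\to0$ uniformly over $N$-urns containing every drawn color. Consequently, uniformly over priors carried by such urns and sets $\mathscr A$ of positive prior mass,*

$$\log\pi(\omega\in\mathscr A\,|\,x^n)=\log\frac{\sum_{\omega(\lambda)\in\mathscr A}\pi(\lambda)e^{-NJ(\omega(\lambda))}}{\sum_\lambda\pi(\lambda)e^{-NJ(\omega(\lambda))}}+o(N).$$

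*Proof.* Put $d_s\triangleq|n_s/N-\beta r_s|$. By Lemma 2 and Scheffé's lemma, $d\triangleq\sum_sd_s\to0$. By Lemma 1(ii), $\ell_N$ differs from $\sum_sf(q_s,n_s/N)$ by at most

$$\frac CN\sum_s\log(1+n_s)\le\frac CN\Big(s_0\log(1+n)+\sum_{s>s_0}n_s\Big).$$

This vanishes as $N\to\infty$ and then $s_0\to\infty$.

The function $g(u,v)\triangleq\int_0^v\log(c+u/t)\,dt$ is nonnegative and nondecreasing in both variables. By (2) it is concave and homogeneous. Hence $|g(u,v)-g(u,v')|\le g(u,|v-v'|)$ and $\sum_sg(q_s,d_s)\le g(1,d)$. Replacing $n_s/N$ by $\beta r_s$ therefore changes $\sum_sf(q_s,n_s/N)$ by at most $d|\log z|+g(1,d)$. This tends to zero and does not depend on $q$. The last statement follows from (4). □

## 8 Summary

For $c\ge-1$, the BST for Pólya sampling extends to unboundedly many colors, provided the true urns converge, the prior is exchangeable within $o(N)$ classes, and prior and model are regular on the exponential scale. The rate (6) matches the largest colors by rank, pools the intermediate ones, and couples the rare ones by entropic transport. The first two parts are of Pólya $L$-divergence type, while the third can change the rate even for two class proportions. For a flat prior on the full model the rate vanishes only at the true state, which gives consistency at an exponential speed.
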